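\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\sneg}{{\sim}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\body}[1]{\langle #1\rangle}

\begin{document}

\title{The Cost of Eliminating Strong Negation\\ from Tight Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bartholomew and Lee showed that, under complete interpretations, a pair of complementary literals behaves as a Boolean intensional function. They contrasted this symmetric representation with the asymmetric one, where falsity is the absence of an atom. We determine the cost of passing from the first to the second when both programs are propositional and tight. For programs of polynomial size over $n$ atoms, and without new atoms, the worst-case cost is exponential in $\sqrt n$, up to logarithmic factors in the exponent. The lower bound holds even if the translation may use disjunction and double negation, and may choose which literal of each atom to keep. If $a\ge n^{1/2+\varepsilon}$ atoms may keep both literals, the cost is $n^{\Theta(n/a)}$. With $a\geq1$ arbitrary auxiliary atoms, a tight translation may still need $2^{\Omega((n/a)^{1/8})}$ rules. Thus, among tight translations of polynomial size, the usual $n$ new atoms are optimal up to a polylogarithmic factor. Tightness of the target is essential: a non-tight disjunctive translation of quasi-polynomial size needs no new atoms.
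\end{abstract}

\section{Introduction}

Strong negation lets a program demand a reason for falsity as well as for truth. For a Boolean fluent with values $p_0$ and $p_1$ at consecutive times, inertia is written
\begin{equation}\label{eq:inertia}
 p_1\ar p_0,\ \no\sneg p_1
 \qquad\qquad
 \sneg p_1\ar\sneg p_0,\ \no p_1 .
\end{equation}
Bartholomew and Lee~\cite{BL13} proved that the complete answer sets of such programs are the stable models of formulas with Boolean intensional functions. Following Lifschitz, they call a predicate \emph{symmetric} if its falsity is recorded by a negative literal, as in~\eqref{eq:inertia}, and \emph{asymmetric} if its falsity is recorded by the absence of the atom.

The asymmetric view uses fewer ground literals, and it is often easy to reach. In the Blocks World of~\cite{BL13}, one rule is replaced by a constraint. Similarly, if no other rules define $p_1$, then \eqref{eq:inertia} can be replaced by
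\[
 \{p_1\}\ar p_0
 \qquad\qquad
 \ar p_0,\ \no p_1 .
\]
Suppose, however, that there are $m$ further rules $\sneg p_1\ar a_i,b_i$. The constraint must now be waived whenever one of their bodies holds, and multiplying out gives $2^m$ constraints. The standard translations avoid this by making each negative literal a new atom~\cite{GL91}, or by introducing an atom for each value of a function~\cite{BL12}. Like the translation into strong negation in~\cite{BL13}, they spend two literals on every Boolean function.

We ask how many of these literals are needed, allowing a translation to reorganize the whole program. We answer the question for \emph{tight} programs, those without positive recursion. This class contains the ground Blocks World programs of~\cite{BL13} and McCain's translations of definite causal theories~\cite{McC97}. Keeping a program tight is useful because its answer sets are then the models of its completion~\cite{Fag94,EL03}. In the following summary, the given program is tight, has $n$ atoms and polynomially many rules, and has only complete answer sets.

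\begin{itemize}
\item Strong negation can be eliminated without new atoms by a tight program with $2^{O(\sqrt n\log n)}$ rules. In the worst case, $2^{\Omega(\sqrt{n/\log^3 n})}$ rules are necessary. The lower bound cannot be escaped by renaming, for instance by recording \emph{Closed} instead of \emph{Open}: it holds for every choice of one literal per atom.

\item If $a\ge n^{1/2+\varepsilon}$ atoms may stay symmetric, for a fixed $\varepsilon>0$, the worst-case size of a tight translation without new atoms is $n^{\Theta(n/a)}$. Such a translation can be guaranteed to have polynomial size only if a constant fraction of the atoms stay symmetric.

\item A tight translation with $a\ge1$ arbitrary auxiliary atoms needs $2^{\Omega((n/a)^{1/8})}$ rules in the worst case. Hence $o(n/\log^8 n)$ auxiliary atoms are too few for polynomial size, whereas $n$ are enough.

\item If the translation may be both disjunctive and non-tight, then $n^{O(\log n)}$ rules suffice without new atoms.
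\end{itemize}

The lower bounds use no complexity-theoretic assumption, and they do not require the translation to be modular or efficiently computable.

Comparing formalisms by the size of equivalent descriptions goes back to Gogic et al.~\cite{GKPS95}. Lifschitz and Razborov~\cite{LR06} gave a conditional lower bound for translating programs into propositional formulas. The closest earlier work is by Shen and Zhao~\cite{SZ14,SZ24}, who use the parity function to compare several classes of programs, including two-valued programs and definite causal theories.\footnote{We do not use the exponential lower bound for parity stated in~\cite{SZ14}. Parity is hard for tight programs, but not for all programs with double negation. Let the first true atom be a fact of the reduct, let each true atom derive the true atom two places after it, let the last true atom derive all true atoms, and exclude the empty set. This takes $O(n^3)$ rules, and the answer sets are the sets of odd size.} Parity cannot separate the classes considered here, since the completion of a tight program is a small depth-three circuit in either view. What distinguishes the two views is the number of support conditions that an answer set has to meet. We show that these conditions cannot be merged much more cheaply than by multiplying out, even when they concern only a few of the atoms.

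Section~\ref{sec:prelim} reviews tight programs and defines the representations that we compare. Section~\ref{sec:upper} gives the translations. Section~\ref{sec:lower} proves the lower bound without new atoms, and Section~\ref{sec:aux} treats auxiliary atoms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Tight Programs with Strong Negation}

A \emph{literal} is an atom $p$ or its strong negation $\sneg p$. A set of literals is \emph{coherent} if it contains no pair $p,\sneg p$. A \emph{program} is a finite set of rules
\begin{equation}\label{eq:rule}
 H\ar B,\ \no N,\ \no\no D,
\end{equation}
where $H,B,N,D$ are sets of literals, $H$ is read as a disjunction, and $\mathit{not}$ is applied to each member of a set. The program is \emph{nondisjunctive} if every head has at most one literal. We measure a program by its number of rules.

The \emph{reduct} relative to a set $M$ of literals consists of the rules $H\ar B$ for which \eqref{eq:rule} belongs to the program, $N\cap M=\emptyset$ and $D\subseteq M$. A coherent set $M$ is an \emph{answer set} if it is minimal among the sets that satisfy this reduct. A program is \emph{tight} if the graph that has, for every rule, an edge from each literal of $H$ to each literal of $B$ is acyclic.

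The body of \eqref{eq:rule} \emph{holds} in $M$ if $B\cup D\subseteq M$ and $N\cap M=\emptyset$. In that case we say that $M$ \emph{violates} the rule if $H\cap M=\emptyset$, and that the rule \emph{supports} $\ell$ in $M$ if $H\cap M=\{\ell\}$. We need the following known form of Fages' theorem~\cite{Fag94,EL03,LL03}.

\begin{lemma}\label{lem:fages}
A coherent set $M$ is an answer set of a tight program iff it violates no rule and each of its literals is supported in $M$ by some rule.
\end{lemma}

\begin{proof}
An answer set $M$ violates no rule. For $\ell\in M$, the set $M\setminus\{\ell\}$ fails a rule of the reduct, and the corresponding rule of the program supports $\ell$. Conversely, assume the two conditions. Then $M$ satisfies the reduct. Given $M'\subsetneq M$, choose $\ell\in M\setminus M'$ with no edge into $M\setminus M'$. A rule supporting $\ell$ has $B\subseteq M'$ and $H\cap M'=\emptyset$, so $M'$ fails the reduct. \qed
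\end{proof}

\subsection{Symmetric and Asymmetric Representations}

Let $\sigma$ be a set of $n\ge2$ atoms. We identify an interpretation with the set $X\subseteq\sigma$ of its true atoms, and write
\[
 \lit(X)=X\cup\{\sneg p: p\in\sigma\setminus X\}.
\]
A \emph{view} is a set $\Lambda$ of literals over $\sigma$ that contains at least one literal of each atom. An atom is \emph{symmetric} in $\Lambda$ if both of its literals belong to $\Lambda$. The \emph{symmetric view} consists of all $2n$ literals, and the \emph{asymmetric view} is $\sigma$. In every view, $\lit(X)\cap\Lambda$ determines $X$.

Let $\cF$ be a family of subsets of $\sigma$, and let $A$ be a set of new atoms. A program \emph{represents $\cF$ in $\Lambda$ with auxiliary atoms $A$} if its literals belong to $\Lambda\cup A$ and
\[
 \{M\setminus A: M\text{ is an answer set}\}
 =\{\lit(X)\cap\Lambda: X\in\cF\}.
\]
Unless auxiliary atoms are mentioned, $A$ is empty. A \emph{symmetric program} is one that represents some family in the symmetric view, that is, one whose answer sets are all complete. A \emph{translation} of it into $\Lambda$ is any program that represents the same family in~$\Lambda$.

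For programs in the traditional syntax, Theorem~1 of~\cite{BL13} says that the complete answer sets are the functional stable models of the formula obtained by writing $p=\text{\sc true}$ for $p$ and $p=\text{\sc false}$ for $\sneg p$. The programs for which we prove lower bounds have this syntax. The bounds therefore apply equally to the elimination of $n$ Boolean intensional functions.

\subsection{Describing Tight Programs by Tests}

A \emph{cube} over a set $W$ of atoms is a family of the form $\{X: X_1\subseteq X\subseteq X_2\}$, where $X_1\subseteq X_2\subseteq W$. Equivalently, it is the set of models of a consistent conjunction of literals. The cube \emph{requires} the atoms of $X_1$, and \emph{mentions} the atoms of $X_1\cup(W\setminus X_2)$.

A family $F$ of subsets of $W$ is \emph{$(s,K)$-testable} if there are at most $s$ \emph{forbidden cubes} and at most $K$ \emph{tests}, each a union of at most $2s+1$ cubes, such that $F$ consists of the sets that lie in every test and in no forbidden cube. A set \emph{fails} a test if it does not lie in it.

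\begin{lemma}\label{lem:tests}
Suppose that a tight program with $s$ rules represents $\cF$ in $\Lambda$ with auxiliary atoms $A$. Let $S$ be the set of symmetric atoms, let $W\subseteq\sigma$, and let $X_0=(\sigma\setminus W)\setminus\Lambda$. Then $\{X\subseteq W: X\cup X_0\in\cF\}$ is a union of $2^{|A|}$ families, each of which is $(s,|W\cup S|+|A|)$-testable.
\end{lemma}

\begin{proof}
For each $\alpha\subseteq A$, take the family of those $X\subseteq W$ for which
\[
 M(X)=(\lit(X\cup X_0)\cap\Lambda)\cup\alpha
\]
is an answer set. The union of these families is the family in the statement. By the choice of $X_0$, only atoms of $W\cup S\cup A$ can have a literal in $M(X)$.

The sets $X$ for which $M(X)$ violates a given rule form a cube, if there are any. These are the forbidden cubes. Likewise, the sets for which a given rule supports a given literal form a cube, if there are any. For $p\in W\cup S\cup A$, the test for $p$ says that $M(X)$ contains either no literal of $p$ or a supported one. It is a union of at most $1+2s$ cubes. Now apply Lemma~\ref{lem:fages}. \qed
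\end{proof}

\begin{example}\label{ex:small}
Consider the rules
\[
 p\ar\no\sneg p\qquad\quad \sneg p\ar a,b\qquad\quad \sneg p\ar c,d
\]
together with rules that choose arbitrary values for $a,b,c,d$. In the symmetric view, the forbidden cubes are $p\land a\land b$ and $p\land c\land d$. The test for $p$ is
\[
 p\lor(\neg p\land a\land b)\lor(\neg p\land c\land d).
\]
In the asymmetric view, the test for $p$ accepts every interpretation in which $p$ is false. The condition must then be enforced somewhere else.
\end{example}

\section{Eliminating Strong Negation Without New Atoms}\label{sec:upper}

\subsection{Translation into Tight Programs}

A test that is lost can be handed over to another atom. A symmetric atom can always take it, and an asymmetric atom can take it in the answer sets that contain its literal.

\begin{theorem}\label{thm:upper}
Let $\Pi$ be a tight symmetric program with $n$ atoms and $s$ rules, and let $\Lambda$ be a view with $a$ symmetric atoms. Then $\Pi$ has a tight nondisjunctive translation into $\Lambda$ with
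\[
 (ns)^{O(n/(a+\sqrt n))}
\]
rules.
\end{theorem}

\begin{proof}
By exchanging $p$ and $\sneg p$ where necessary, assume that $\sigma\subseteq\Lambda$. Let $S$ be the set of symmetric atoms. By Lemma~\ref{lem:tests} with $W=\sigma$, the family $\cF$ represented by $\Pi$ is $(s,n)$-testable. For any $b\le n$, we can divide the tests into $b$ classes and multiply out within each class. This gives $b$ \emph{merged tests}, each a union of at most $(2s+1)^{\lceil n/b\rceil}$ cubes.

For a cube $R$, let $\body R$ be the body that has $\no\no p$ for each atom required by $R$, and $\no p$ for each other atom mentioned by $R$. The translation contains the constraint $\ar\body R$ for every forbidden cube $R$. None of its rules will have a positive body, so it is tight and Lemma~\ref{lem:fages} applies.

\smallskip\noindent\emph{Case $a\ge\sqrt n$.} Take $b=a$ and $S=\{p_1,\dots,p_a\}$. Add $p\ar\no\no p$ for $p\notin S$, and $\ar\no p_i,\no\sneg p_i$ for $i\le a$. For every cube $R$ of the $i$th merged test, add
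\[
 p_i\ar\no\sneg p_i,\ \body R
 \qquad\qquad
 \sneg p_i\ar\no p_i,\ \body R .
\]
The constraints admit exactly the coherent sets $\lit(X)\cap\Lambda$ with $X$ in no forbidden cube. Such a set violates no rule, and its literal of $p_i$ is supported iff $X$ passes the $i$th merged test. There are at most $s+n+2a(2s+1)^{\lceil n/a\rceil}$ rules.

\smallskip\noindent\emph{Case $a<\sqrt n$.} Take $b=\lceil\sqrt n\rceil$, order $\sigma$, and add $\sneg p\ar\no p$ for $p\in S$. Interpretations with fewer than $b$ true atoms are listed. That is, for each $Z\in\cF$ with $|Z|<b$ and each $p\in Z$, add $p\ar\body{\{Z\}}$, and add $\ar\body{\{\emptyset\}}$ if $\emptyset\notin\cF$.

For each set $Z=\{p_1<\dots<p_b\}$, let $R_Z$ be the cube of interpretations whose first $b$ true atoms are those of $Z$. Add
\begin{align}
 p&\ar\body{R_Z},\ \no\no p &&(p>p_b),\label{eq:rest}\\
 p_i&\ar\body{R_Z},\ \body R &&(R\text{ a cube of the $i$th merged test}).\label{eq:first}
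\end{align}
An interpretation with at least $b$ true atoms lies in exactly one $R_Z$. Its true atoms are all supported iff it passes all merged tests. There are $n^{O(b)}(2s+1)^{\lceil n/b\rceil}$ rules. \qed
\end{proof}

\noindent\textbf{Example~\ref{ex:small} continued.} Suppose that $a$ is the only atom that stays symmetric. Then $p$ is generated by a choice rule and restricted by the two forbidden cubes. Each rule for $a$ or $\sneg a$ gets one cube of the test for $p$ in its body.

\subsection{Translation into Non-Tight Disjunctive Programs}

In a disjunctive program with positive recursion, every proper subset of an answer set can carry a test. This use of minimality is familiar from the work of Eiter and Gottlob~\cite{EG95}.

\begin{theorem}\label{thm:nontight}
A tight symmetric program with $n$ atoms and $s$ rules has, in every view, a translation with $s\cdot n^{O(\log n)}$ rules, which may be disjunctive and non-tight.
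\end{theorem}

\begin{proof}
Follow the second case of the previous proof with $b=\lceil\log_2(n+1)\rceil$. For each $Z$ of size $b$, assign one of the $n$ original tests to each of the $2^b-1$ proper subsets $Y$ of $Z$, so that every test is used. Replace \eqref{eq:first} by the disjunctive rules
\[
 Z\setminus Y\ar Y,\ \body{R_Z},\ \body R
 \qquad(R\text{ a cube of the test assigned to }Y).
\]
Let $X\in R_Z$ lie in no forbidden cube, and let $M=\lit(X)\cap\Lambda$. The reduct relative to $M$ consists of the facts $M\setminus Z$ and of the rules $Z\setminus Y\ar Y$ for those $Y$ whose test $X$ passes. Such a rule excludes exactly the sets whose intersection with $Z$ is $Y$. Hence $M$ satisfies the reduct, and it is minimal iff $X$ passes every test. \qed
\end{proof}

\section{Bounding the Size of Tight Translations from Below}\label{sec:lower}

\subsection{Representing Many Conditions Using Strong Negation}

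Let $D_1,\dots,D_t$ be formulas in disjunctive normal form over a set $W$ of atoms. Let $G$ be the family of subsets of $W$ that satisfy all of them. We write a disjunct as a set of literals. The program $P(W;D_1,\dots,D_t)$ has the atoms $W\cup\{e_1,\dots,e_t\}$ and the rules
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 p\ar\no\sneg p & \sneg p\ar\no p & (p\in W),\\[2pt]
 e_i\ar C,\ \no\sneg e_i & \sneg e_i\ar C,\ \no e_i & (C\text{ a disjunct of }D_i),\\[2pt]
 \ar\no e_i,\ \no\sneg e_i && (1\le i\le t).
\end{array}
\]
Thus $e_i$ may take either value, but either value needs a reason from $D_i$. The program is tight, nondisjunctive and symmetric. By Lemma~\ref{lem:fages}, it represents $\{X: X\cap W\in G\}$.

\begin{lemma}\label{lem:P}
Let $G\ne\emptyset$. Suppose that $P(W;D_1,\dots,D_t)$ has a tight translation with $s$ rules, symmetric atoms $S$ and auxiliary atoms $A$. Then $s\ge t$, and $G$ is a union of $2^{|A|}$ families, each of which is $(s,|W|+|S|+|A|)$-testable.
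\end{lemma}

\begin{proof}
The values of the $e_i$ are arbitrary, so some answer set of the translation contains a literal of every $e_i$. A rule supports at most one literal in this set, and so $s\ge t$. The second claim is Lemma~\ref{lem:tests}. \qed
\end{proof}

In particular, if $W=\emptyset$ and all $D_i$ are true, every tight translation has at least $n$ rules. We call this the \emph{free program}.

\subsection{Counting the Conditions That a Test Can Enforce}

Call subsets $T_1,\dots,T_t$ of a finite set $\Omega$ a \emph{$q$-design} if
\[
 |T_i|=|\Omega|/q
 \qquad\text{and}\qquad
 |T_i\cap T_{i'}|\le|\Omega|/q^2\quad(i\ne i').
\]
For $q,t\ge2$, a $q$-design exists whenever $q$ and $|\Omega|$ are powers of two and $|\Omega|\ge qt$. Indeed, let $h$ be least with $q^h\ge t$. The space $\mathbb F_q^h$ has at least $t$ affine hyperplanes. Take the preimages of $t$ of them under a map from $\Omega$ onto $\mathbb F_q^h$ with fibers of equal size.

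Our formula $D_i$ will say that at least one of $w$ registers holds a value in $T_i$. A \emph{state} is a tuple $z\in(\Omega\cup\{\bot\})^w$, where $\bot$ stands for an empty register. In a \emph{random state} the entries are independent. Each is $\bot$ with probability $1/2$ and is otherwise uniform in~$\Omega$. By $z^i$ we denote the state obtained from $z$ by emptying every register whose value is in~$T_i$.

Let $\chi$ be a partial function from states to a set of colors. In the applications, the color of a state is the first test that it fails. Define
\[
 Q(z)=\bigl|\{(i,i'):\ \chi(z^i)\text{ and }\chi(z^{i'})\text{ are defined and equal}\}\bigr| .
\]
We say that $z$ is \emph{$k$-covered} if for every color $\gamma$ there is a set of at most $k$ registers that contains, for each $i$ with $\chi(z^i)=\gamma$, a register $u$ with $z_u\in T_i$. Small hitting sets of this kind are the starting point of the top-down method for depth-three circuits~\cite{HJP95}. We exploit them by counting pairs.

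\begin{lemma}\label{lem:count}
Let $T_1,\dots,T_t$ be a $q$-design, and let $kw\le q^2/2$. If a random state fails to be $k$-covered with probability at most $\delta$, then
\[
 \E\,Q\le 2kt+2\delta t^2 .
\]
\end{lemma}

\begin{proof}
Let $Q'(z)$ be the number of triples $(i,i',u)$ such that $i\neq i'$, the pair $(i,i')$ is counted by $Q(z)$, and $z_u\in T_i\cap T_{i'}$.

Suppose that $z$ is $k$-covered. For a color $\gamma$, let $I_\gamma=\{i:\chi(z^i)=\gamma\}$. Assign to each $i\in I_\gamma$ a register $u(i)$ with $z_{u(i)}\in T_i$, using at most $k$ registers. By the Cauchy--Schwarz inequality,
\[
 |I_\gamma|^2\le k\,\bigl|\{(i,i')\in I_\gamma^2: u(i)=u(i')\}\bigr| .
\]
Summing over the colors gives $Q(z)\le kt+kQ'(z)$. Since $Q\le t^2$ for every state,
\begin{equation}\label{eq:QQ}
 \E\,Q\le kt+k\,\E\,Q'+\delta t^2 .
\end{equation}

Fix $i\ne i'$ and $u$, and let $\mathcal E$ be the event that $Q$ counts $(i,i')$. If $z_u\in T_i\cap T_{i'}$, then replacing $z_u$ by $\bot$ changes neither $z^i$ nor $z^{i'}$. Consequently,
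\[
 \Pr[\mathcal E\text{ and }z_u\in T_i\cap T_{i'}]
 =\frac{|T_i\cap T_{i'}|}{|\Omega|}\,\Pr[\mathcal E\text{ and }z_u=\bot]
 \le\frac{\Pr[\mathcal E]}{q^2}.
\]
Summing over all triples gives $\E\,Q'\le(w/q^2)\,\E\,Q$. The middle term of \eqref{eq:QQ} is therefore at most $\E\,Q/2$. \qed
\end{proof}

If all the states $z^i$ are colored with $K$ colors, then $Q\ge t^2/K$. For small $\delta$, the lemma then forces $k=\Omega(t/K)$. This is the number of registers that a merged test from Section~\ref{sec:upper} would inspect.

\subsection{Translations Without Auxiliary Atoms}

\begin{theorem}\label{thm:lower}
{\sc (I)} For all sufficiently large $n$ and all $0\le a\le n$, there is a tight nondisjunctive symmetric program with $n$ atoms and $O(n^4)$ rules such that every tight translation of it, into any view with at most $a$ symmetric atoms, has
\[
 2^{\Omega\left(n/(a+\sqrt{n\log^3 n})\right)}
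\]
rules.
{\sc (II)} For fixed $\varepsilon>0$ and $n^{1/2+\varepsilon}\le a\le n$, the same holds with the bound $n^{\Omega(n/a)}$, where the constants depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Put $L=\lceil\log_2 n\rceil$. Let $k\ge1$ be an integer and $d\ge2$ a power of two such that
\begin{equation}\label{eq:param}
 k\,(800\,kdL^3+a)\le n/20 .
\end{equation}
We construct a program whose tight translations need more than $d^{k/4}$ rules, and choose $k$ and $d$ at the end.

\smallskip\noindent\emph{The program.} Let $q$ be the least power of two with $q\ge20kL$, and let $w=10qL$. Then $kw\le q^2/2$ and $200kL^2\le w\le400kL^2$. Let $c$ be least with $d^c\ge qn$, and let $\Omega=\{1,\dots,d\}^c$. By~\eqref{eq:param} we have $dq\le n$, so that $c\le2L$ and $|\Omega|\le n^2$.

Each of the $w$ registers has $c$ digits, and each digit has $d$ atoms, one for each value. Let $W$ be the set of these $wcd\le800kdL^3$ atoms. A state $z$ is encoded by the set $X(z)\subseteq W$ that contains no atoms of the empty registers, and contains the appropriate atom of each digit of the other registers. Put $t=n-|W|$ and $K=|W|+a$. By~\eqref{eq:param},
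\begin{equation}\label{eq:K}
 t\ge n/2,\qquad K\le n/20,\qquad k\le t/(10K).
\end{equation}

Take a $q$-design $T_1,\dots,T_t$ in $\Omega$. The formula $D_i$ has two kinds of disjuncts:
\begin{itemize}
\item for each register and each $v\in T_i$, the $c$ atoms that encode $v$ in that register;
\item each pair of distinct atoms that belong to the same digit of the same register.
\end{itemize}
Thus $X(z)$ satisfies $D_i$ iff some $z_u$ belongs to $T_i$. In particular, $X(z^i)\notin G$. The program $P(W;D_1,\dots,D_t)$ has $n$ atoms and $O(n^4)$ rules, and $W\in G$.

Consider a tight translation with $s$ rules. By Lemma~\ref{lem:P}, $G$ is $(s,K)$-testable. Let $\chi(z)$ be the first test that $X(z)$ fails, if there is one. Assume for contradiction that $s\le d^k/n^2$, and let $z$ be a random state.

\smallskip\noindent\emph{Upper bound on $\E\,Q$.} The probability that $X(z)\notin G$ is at most $te^{-w/(2q)}\le1/n$. The tests have at most $K(2s+1)\le ns$ cubes in all. A cube that requires atoms from more than $k$ registers contains $X(z)$ with probability at most $d^{-k}$. So the probability that $X(z)$ lies in such a cube of some test is at most $1/n$.

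If neither event occurs, then $z$ is $k$-covered. To see this, take any test and a cube of it that contains $X(z)$. This cube requires atoms from at most $k$ registers. Emptying other registers only deletes atoms that the cube does not require. So if $X(z^i)$ fails the test, one of these at most $k$ registers has its value in $T_i$. Lemma~\ref{lem:count} applies with $\delta=2/n\le1/(10K)$, and \eqref{eq:K} gives
\begin{equation}\label{eq:upperQ}
 \E\,Q\le\frac{2t^2}{5K}.
\end{equation}

\smallskip\noindent\emph{Lower bound on $\E\,Q$.} The largest member of a forbidden cube is not in $G$. Because of the disjuncts of the second kind, it has at most one atom in each digit. It therefore contains the encoding of at most one value for each register. The probability that $X(z^i)$ lies in this cube is at most
\[
 \Bigl(\frac12+\frac1{2q}+\frac1{2|\Omega|}\Bigr)^{w}\le(3/4)^w .
\]
We have $st\le d^k\le2^{kL}$ and $w\ge200kL^2$. Hence, with probability at least $1/2$, no $X(z^i)$ lies in a forbidden cube. In that case all $t$ states $z^i$ are colored, and $Q(z)\ge t^2/K$. It follows that $\E\,Q\ge t^2/(2K)$, contrary to~\eqref{eq:upperQ}.

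We conclude that $s>d^k/n^2$. Lemma~\ref{lem:P} also gives $s\ge n/2$, and so $s^4>d^k$ for $n\ge8$.

\smallskip\noindent\emph{Choice of parameters.} For (I), take $d=2$ and $k=\lfloor n/(400(a+\sqrt{nL^3}))\rfloor$. The left-hand side of~\eqref{eq:param} is at most $n/100+n/400$. For (II), let $d$ be the largest power of two not exceeding $n^\varepsilon$, and take $k=\lfloor n/(400a)\rfloor$. The left-hand side of~\eqref{eq:param} is at most $n^{1-\varepsilon}L^3+n/400$, which is less than $n/20$ for large $n$. In both cases $d^{k/4}$ is the stated bound when $k\ge1$. When $k=0$, the free program gives the stated bound. \qed
\end{proof}

For $a=0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the worst-case cost between $2^{\Omega(\sqrt{n/\log^3n})}$ and $2^{O(\sqrt n\log n)}$. For $a\ge n^{1/2+\varepsilon}$, their exponents agree up to a constant factor.

\section{Strong Negation and Auxiliary Atoms}\label{sec:aux}

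A negative literal is determined by the value of its atom. An auxiliary atom can do more: it can be guessed, or it can record a property of the whole interpretation. The program of Theorem~\ref{thm:lower}, for instance, becomes easy once an auxiliary atom records whether some digit has two true atoms. The next theorem shows that other programs stay hard.

\begin{theorem}\label{thm:aux}
For all sufficiently large $n$ and all $1\le a\le n$, there is a tight nondisjunctive symmetric program with $n$ atoms and $O(n^4)$ rules such that every tight translation of it, into any view and with at most $a$ symmetric and auxiliary atoms in total, has
\[
 2^{\Omega\left((n/a)^{1/8}\right)}
\]
rules.
\end{theorem}

We use many independent groups of registers, and show that the auxiliary atoms have little effect on a typical group. The underlying principle is that a large set defined by a small circuit has low average sensitivity. For CNF formulas it is due to Paturi, Pudl\'ak and Zane~\cite{PPZ99}, and Emdin et al.~\cite{EKMS22} apply their method to encodings of parity with auxiliary variables.

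We obtain the form that we need from a theorem of Tal~\cite[Theorem~1]{Tal17}. Let $f:\{0,1\}^W\to\{0,1\}$ be computed by a depth-three circuit with at most $2^k$ unbounded fan-in AND and OR gates, where $k\ge1$. The theorem says that, for some $\lambda=O(k^2)$ and all $\ell$, the Fourier coefficients of $f$ satisfy $\sum_{|U|\ge\ell}\hat f(U)^2\le2^{1-\ell/\lambda}$. Let $\mu=\E f>0$. Since $\sum_U\hat f(U)^2=\mu$, it follows that
\begin{equation}\label{eq:tal}
 \sum_U|U|\,\hat f(U)^2
 \le\sum_{\ell\ge1}\min\{\mu,\,2^{1-\ell/\lambda}\}
 =O\bigl(k^2\mu\log(2/\mu)\bigr).
\end{equation}

\begin{proof}[of Theorem~\ref{thm:aux}]
Let $y$ be the largest power of two with $y^{64}\le n/a$. When $y$ is below any fixed constant, the free program gives the bound. So we assume that $y$ is large, and $o(1)$ will refer to $y\to\infty$. Put
\[
 k=y^8,\qquad q=2y^9,\qquad w=qy,\qquad t=y^{28},\qquad m=\lfloor n/(2t)\rfloor .
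\]
Then $k=\Omega((n/a)^{1/8})$, $kw=q^2/2$, and $a\le4m/y^{36}$.

\smallskip\noindent\emph{The program.} Let $\Omega=\{0,1\}^r$, where $2^r=qt$, and take a $q$-design $T_1,\dots,T_t$ in $\Omega$. A register now consists of a flag atom and $r$ value atoms. A \emph{group} consists of $w$ registers, and has $g=w(r+1)\le y^{11}$ atoms. Let $W$ be the union of $m$ disjoint groups, so that $|W|\le n/2$.

For each group $j$ and each $i\le t$, let $D_{j,i}$ say that some register of group $j$ has a true flag and a value in $T_i$. This formula has $wt$ disjuncts. Form the program $P$ from the formulas $D_{j,i}$ and as many identically true formulas as are needed to bring the number of atoms to $n$. It has $O(nwt)=O(n^2)$ rules.

By the \emph{density} of a family of subsets of $W$ we mean its probability under the uniform distribution. A uniform subset fails $D_{j,i}$ with probability at most $e^{-y/2}$. Thus $G$ has density at least $(1-te^{-y/2})^m\ge2^{-m/y^{36}}$.

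Assume for contradiction that there is a tight translation with $s\le2^{k/5}$ rules. By Lemma~\ref{lem:P}, $n\le2s$, and some $(s,2mg)$-testable family $F_0\subseteq G$ has density at least $2^{-\Delta}$, where
\[
 \Delta=5m/y^{36}\ge1 .
\]
From now on, tests and forbidden cubes are those of $F_0$. They involve $O(ns)=O(2^{2k/5})$ cubes in all.

\smallskip\noindent\emph{Step 1: making long cubes rare.} We use the density increment argument of~\cite{GLMWZ16}. For a cube $R$, let $\nu(R)$ be the number of atoms that it mentions. Choose $R$ to maximize $2^{\nu(R)/2}$ times the density of $F_0\cap R$. Let $F=F_0\cap R$, and let $\mu$ be its density. Comparison with the full cube gives
\[
 2^{-\Delta}\le2^{\nu(R)/2}\mu\le2^{-\nu(R)/2},
\]
so that $\nu(R)\le2\Delta$ and $\mu\ge2^{-2\Delta}$.

Call the atoms mentioned by $R$ \emph{fixed}, and call a cube \emph{long} if it mentions more than $k$ atoms that are not fixed. By the choice of $R$, a long cube contains at most a fraction $2^{-k/2}$ of $F$. Call a member of $F$ \emph{ordinary} if it lies in no long cube of any test. All but a fraction $O(2^{-k/10})$ of $F$ is ordinary.

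\smallskip\noindent\emph{Step 2: resampling one group.} Choose $X$ uniformly from $F$, and choose a group $j$ uniformly and independently. Obtain $X'$ from $X$ by giving fresh uniform values to the atoms of group $j$. For every $Y\in F$ and every $j$,
\begin{equation}\label{eq:dom}
 \Pr[X'=Y\mid j]\le1/|F|,
\end{equation}
because at most $2^g$ members of $F$ agree with $Y$ outside the group.

Let $f$ be the indicator function of $F$. It has a depth-three circuit with at most $2^k$ gates. Averaging $f$ over the atoms of group $j$ removes exactly the Fourier coefficients whose sets meet that group. By~\eqref{eq:tal}, therefore,
\[
 \Pr[X'\notin F]
 =\frac1{m\mu}\sum_{j=1}^m\ \sum_{U\text{ meets group }j}\hat f(U)^2
 =O(k^2\Delta/m)=O(y^{-20}).
\]
Call the outcome \emph{good} if $X'$ is an ordinary member of $F$ and group $j$ has no fixed atom. The second condition fails with probability at most $2\Delta/m$. Together with \eqref{eq:dom} and Step~1, this shows that the probability of an outcome that is not good is
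\[
 \delta=O(y^{-20}).
\]

\smallskip\noindent\emph{Step 3: upper bound on $\E\,Q$.} We may generate the fresh values as follows. Choose independent uniform strings $b_1,\dots,b_w\in\Omega$ and a random state $z$. Register $u$ gets a false flag and the value $b_u$ if $z_u=\bot$. Otherwise it gets a true flag and the value $z_u$.

Let the \emph{context} consist of $j$, the part of $X$ outside group $j$, and the strings $b_u$. The state $z$ is independent of the context. In a given context, every state $z$ determines a set $X(z)\subseteq W$, and $X'=X(z)$ for the chosen state. Let $\chi(z)$ be the first test that $X(z)$ fails, if there is one.

For each member of $F$ and each test, fix a cube of the test that contains this member, and call it the \emph{witness}. In a good outcome, each witness for $X'$ mentions at most $k$ registers of group $j$. If $X(z^i)$ fails the test, then one of these registers has been emptied. So $z$ is $k$-covered. Applying Lemma~\ref{lem:count} in each context and averaging, we get
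\begin{equation}\label{eq:upperQ2}
 \E\,Q\le2kt+2\delta t^2=O(t^2y^{-20}).
\end{equation}

\smallskip\noindent\emph{Step 4: few colors occur.} Call a test \emph{active} if its witness for $X'$ mentions an atom of group $j$ that is not fixed. In a good outcome, only active tests can occur as colors $\chi(z^i)$. For an ordinary member of $F$, each of the at most $2mg$ tests is active for at most $k$ choices of $j$. By~\eqref{eq:dom}, the number of active tests, counted as zero for outcomes that are not good, has expectation at most $2gk\le2y^{19}$. Hence the probability of a good outcome with more than $20y^{19}$ active tests is at most $1/10$.

\smallskip\noindent\emph{Step 5: most of the states $z^i$ are colored.} Fix $i$. The set $X(z^i)$ does not satisfy $D_{j,i}$, so it is not in $F_0$. Thus $z^i$ is colored unless $X(z^i)$ lies in a forbidden cube.

Given $j$ and the values outside group $j$, the set $X(z^i)$ takes any particular values on the group with probability at most $2^{-g}(1+1/q)^w\le2^{-g}e^y$. So the probability that it lies in a forbidden cube that mentions more than $k$ atoms of group $j$ is at most $s2^{-k}e^y$.

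Now fix the context and $z^i$, and suppose that $X(z^i)$ lies in a forbidden cube that mentions at most $k$ atoms of group $j$. Take the first such cube. If $X'\in F$, then $X'$ is outside this cube, so one of the at most $k$ registers of group $j$ that it mentions has $z_u\in T_i$. Under our conditioning, the probability of $z_u\in T_i$ is $1/(q+1)$ if $z^i_u=\bot$, and is zero otherwise. Altogether,
\[
 \Pr[X'\in F\text{ and }z^i\text{ is not colored}]\le s2^{-k}e^y+k/q=o(1).
\]
By Markov's inequality, the probability that $X'\in F$ and fewer than $t/2$ of the states $z^i$ are colored is $o(1)$.

By Steps 2, 4 and 5, with probability at least $1/2$ there are at least $t/2$ indices $i$ for which $z^i$ is colored, and at most $20y^{19}$ colors occur. Then $Q\ge(t/2)^2/(20y^{19})$. So $\E\,Q\ge t^2y^{-19}/160$, which contradicts \eqref{eq:upperQ2} for large $y$. \qed
\end{proof}

The following corollary collects the consequences for translations of polynomial size.

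\begin{corollary}
Consider sequences of tight symmetric programs with $n$ atoms and $n^{O(1)}$ rules, and let $0\le a(n)\le n$.
{\sc (I)} If $a(n)=\Omega(n)$, every such sequence has tight translations of polynomial size into any views with $a(n)$ symmetric atoms.
{\sc (II)} If $a(n)=o(n)$, some such sequence has no tight translations of polynomial size with at most $a(n)$ symmetric atoms and no auxiliary atoms.
{\sc (III)} If $a(n)=o(n/\log^8n)$, some such sequence has no tight translations of polynomial size with at most $a(n)$ symmetric and auxiliary atoms in total.
\end{corollary}

\begin{proof}
Part (I) follows from Theorem~\ref{thm:upper}. For (II), apply Theorem~\ref{thm:lower}(II) with $\max\{a(n),\lceil n^{2/3}\rceil\}$ in place of $a$. For (III), apply Theorem~\ref{thm:aux} with $\max\{a(n),1\}$. \qed
\end{proof}

\section{Conclusion}

A Boolean intensional function needs support for whichever value it takes, while an asymmetric atom needs support only when it is true. For tight programs and tight translations without new atoms, this difference costs a factor that is exponential in $\sqrt n$, up to logarithmic factors in the exponent. The $n$ additional literals used by the translations of~\cite{GL91,BL12,BL13} cannot be reduced by more than a polylogarithmic factor if one literal per function is retained and the result is to stay tight and of polynomial size.

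Our bounds leave a factor of $\log^{5/2}n$ between the exponents for $a=0$, and we do not claim that the exponent $1/8$ in Theorem~\ref{thm:aux} is optimal. We also have not determined the cost of translating a tight symmetric program into a nondisjunctive asymmetric program that is allowed to be non-tight.

\end{document}
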